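# What natural selection can learn: regret bounds for arbitrary blind inheritance

Claude

*Autonomous unpublished manuscript*

**An evolving population pays for information in lost growth. McGee et al. (2022) measured this cost as regret and bounded it for a given set of asexual types. They left open where selection compares well with other learners, and what mutation and recombination would change. Here we bound the regret of the best possible genetic system, optimizing over standing variation, genotype–phenotype maps, and rules of inheritance that are blind to the environment. We use their population versus environment game. We assume that log fitness is bounded, that every selective pressure can be reversed, and that intermediate phenotypes are feasible. With one parent, the least worst-case loss of growth is given exactly by a trade-off between information and mismatch, and mutation cannot lower it. With any fixed larger number of parents, the time needed to reach low regret is governed by two quantities: the time $\tau_*$ needed by an unrestricted learner, and an approximate matrix norm $\gamma$. Up to a constant factor in accuracy, this time is at least of order $\tau_*+\log\gamma$ and at most of order $\tau_*\log(n(1+\gamma))$, where $n$ is the logarithm of the problem size. Both bounds are attained. Ordinary meiosis without mutation achieves the upper bound, given an infinite population, unlimited alleles and loci, and a designed genotype–phenotype map. When phenotypes are unconstrained, the families of problems that selection can learn in bounded time are exactly those approximated by linear predictors of bounded norm. Unrestricted learners can learn strictly more.**

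Natural selection learns in a restricted way. The environment never writes into the genome. It only changes how often genomes are copied. Kimura (1961), building on Haldane (1957), saw that this makes information costly. McGee et al. (2022) extended his insight to arbitrary changing environments by showing that information gain never exceeds regret. They also argued that no other algorithm consistently outperforms selection, and they proposed mapping the environments in which it does well.

To draw that map we must distinguish the limits of selection from the limits of a particular population. A population may adapt slowly because it has the wrong standing variation, an unhelpful developmental system, or too little recombination. A limit on selection itself must survive every improvement of this kind.

Earlier theory fixes at least one of these ingredients. The conflicting speed limits of Worden (1995) and MacKay (2003) concern particular genetic models, as does the connection between sex and multiplicative weights (Chastain et al. 2014). The general information bound of Hledík et al. (2022) grows with population size. Lo and Zhao (2026) compare the adaptation times of specified Darwinian and Lamarckian mechanisms. Evolvability theory does optimize over mechanisms of variation (Valiant 2009, Feldman 2008, Kanade 2011), but these characterizations concern a fixed target and polynomially bounded resources.

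Here we place no limit on population size, genome size, or computation, and we let the environment change arbitrarily. We first find the exact least cost of asexual selection. We then prove a lower bound for every system of inheritance, and use it to identify the problems that selection can learn. Finally, we show that Mendelian inheritance comes close to this bound.

## Genetic systems as learning algorithms

Let $X$ be a finite set of cues. A phenotype $\phi\in[-1,1]^X$ specifies a response to each cue. An environmental condition is a cue $x$ together with a direction of selection $y=\pm1$, and it gives log fitness $y\phi(x)$. In each generation the environment chooses a distribution of conditions. Only its *selection gradient* $\beta(x)=\Pr(x,+1)-\Pr(x,-1)$ matters, and this can be any vector with $\|\beta\|_1\le1$. Fitness in generation $t$ is

$$W_t(\phi)=\exp\langle\phi,\beta^t\rangle. \tag*{[1]}$$

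This is the multiplicative weights form of selection used by McGee et al. (2022, Appendix C.2.4). The sequence $\beta^1,\beta^2,\dots$ is arbitrary.

A *learning problem* consists of $X$, a compact convex set $\Phi\subseteq[-1,1]^X$ of feasible phenotypes containing $0$, and a finite nonempty set $\mathcal H\subseteq\Phi$ of benchmarks. We write $n=\log(4|X||\mathcal H|)$, and call the problem *unconstrained* if $\Phi=[-1,1]^X$. Any game matrix with entries in $[-1,1]$ gives a learning problem once the reverse of each condition is allowed: its rows are the benchmarks, and $\Phi$ is their convex hull with $0$.

**Definition.** A *$k$-parent system* consists of a standard Borel space of genotypes, an initial distribution $p^1$, maps $\phi_t$ from genotypes to $\Phi$, and inheritance kernels $K_t(\cdot\mid g_1,\dots,g_k)$. Each member of generation $t+1$ draws $k$ parents independently from $p^t$, in proportion to fitness, and then draws its genotype from $K_t$. The population is infinite unless we say otherwise.

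The system may be tailored to the problem, the time horizon, and the desired accuracy. It is *blind* in that none of its components depends on the sequence of environments. The kernels can represent arbitrary mutation, recombination, or gene transfer, as well as mate choice among $k$ sampled individuals. We speak of *selection on standing variation* when $k=1$, offspring copy their parents, and the phenotype map is fixed.

Let $\bar\phi^t$ and $\bar W_t$ be the mean phenotype and mean fitness. The empirical regret, and its counterpart for realized growth, are

$$R^T=\max_{h\in\mathcal H}\sum_{t=1}^T\langle h-\bar\phi^t,\beta^t\rangle,\qquad \rho^T=\max_{h\in\mathcal H}\sum_{t=1}^T\big(\langle h,\beta^t\rangle-\log\bar W_t\big). \tag*{[2]}$$

Jensen's inequality gives $\rho^T\le R^T$.

For $0<\varepsilon<1$, the *learning time* $\tau_k(\varepsilon)$ is the least $T\ge1$ at which some $k$-parent system guarantees $R^T\le\varepsilon T$ for every sequence of environments. We define $\tau_*(\varepsilon)$ in the same way for an *unrestricted learner*, which chooses $\bar\phi^t\in\Phi$ as any function of $\beta^1,\dots,\beta^{t-1}$. Every population is such a learner, and extra parents can be ignored, so $\tau_*\le\tau_k\le\tau_1$.

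## The least cost of asexual selection

Suppose a population begins with phenotype distribution $P$ and ends with distribution $Q$, whose mean is $\bar Q$. It has gained information $D(Q\|P)$. Its remaining mismatch with a benchmark $h$ is $\|h-\bar Q\|_\infty$. The information that a problem requires, with the best choice of standing variation, is

$$C(\varepsilon)=\inf_P\ \max_{h\in\mathcal H}\ \inf\big\{D(Q\|P):\|h-\bar Q\|_\infty\le\varepsilon\big\}, \tag*{[3]}$$

where $P$ and $Q$ range over distributions on $\Phi$. Taking $P$ uniform on $\mathcal H$ shows that $C(\varepsilon)\le\log|\mathcal H|$.

**Theorem 1.** (Appendix B) *For every learning problem and every $T$,*

$$\inf_{\text{one-parent systems}}\ \sup_{\beta^1,\dots,\beta^T}\rho^T=\inf_P\ \max_{h\in\mathcal H}\ \min_Q\Big[D(Q\|P)+T\|h-\bar Q\|_\infty\Big]. \tag*{[4]}$$

*The left side is unchanged if only selection on standing variation is allowed. Moreover,*

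$$\frac{C(\varepsilon)}{\varepsilon}\le\tau_1(\varepsilon)\le\frac{12\,C(\varepsilon/2)}{\varepsilon^2}+1, \tag*{[5]}$$

*and selection on standing variation achieves the upper bound.*

Equation 4 makes Kimura's principle exact at the level of a whole problem. The least cost is the information acquired plus the cost of the mismatch left over. In the worst case, no scheme of mutation improves on well-chosen standing variation.

The quantity $C$ is a relative-entropy counterpart of the representation dimension of Beimel et al. (2013), which Feldman and Xiao (2015) identified with one-way communication complexity. The idea that a good fixed prior yields an online learner appears in Gonen et al. (2019), and Alon et al. (2023) characterize pure private learning by such priors. Theorem 1 adds an exact value and a converse that covers arbitrary mutation.

## A limit on every system of inheritance

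With several parents, an individual can have exponentially many ancestors, and selection has acted on each. Information then need not be paid for at Kimura's rate. A different obstacle remains: a population can only amplify a response that its existing variation produces.

Define $\gamma(\varepsilon)$ as the infimum of numbers $A$ for which there are one distribution $P$ on $\Phi$ and functions $a_h:\Phi\to[-A,A]$ with

$$\big\|h-\mathbb E_P[a_h(\phi)\,\phi]\big\|_\infty\le\varepsilon\qquad\text{for all }h\in\mathcal H. \tag*{[6]}$$

Apart from centering, the expectation is the covariance in Price's (1970) equation. Roughly, then, $\gamma$ is the factor by which one generation's response must be magnified to reach every benchmark. It is at most $|\mathcal H|$. For unconstrained problems it is equivalent to the approximate factorization norm used in communication complexity (Linial and Shraibman 2009).

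**Theorem 2.** (Appendix C.1) *If a $k$-parent system has $\rho^T\le\varepsilon T$ in every constant environment, then $\gamma(\varepsilon)\le(6k)^T$. Consequently, for every learning problem,*

$$\tau_k(\varepsilon)\ge\max\Big\{\tau_*(\varepsilon),\ \frac{\log\gamma(\varepsilon)}{\log(6k)}\Big\}. \tag*{[7]}$$

The proof compares the population with its neutral trajectory. Feldman (2008) used a related comparison to connect polynomial evolvability with large margins. That argument counts fitness queries, whereas our population may test all phenotypes at once. We instead bound how quickly it can leave the neutral trajectory. The lower bounds in Theorems 1 and 2 also hold, in expectation, for Wright–Fisher populations of every size (Appendix C.3).

We can now say what selection can learn. Call a family of problems *learnable* by a class of learners if, for each $\varepsilon$, their learning time is bounded over the family.

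**Theorem 3.** (Appendix C.2) *For a family of unconstrained problems, the following are equivalent.*

1. *It is learnable by $k$-parent systems for some fixed $k$.*
2. *It is learnable by selection on standing variation.*
3. *For each $\varepsilon$, the quantity $\gamma(\varepsilon)$ is bounded over the family.*
4. *For each $\varepsilon$ there is a $B$ such that every problem in the family admits Hilbert space vectors $u_h,v_x$ with $\|u_h\|\le B$, $\|v_x\|\le1$, and $|h(x)-\langle u_h,v_x\rangle|\le\varepsilon$ for all $h$ and $x$.*

The fourth condition is the familiar assumption behind kernel methods. Changing the mechanism of inheritance does not move this boundary, although it can greatly change the speed of learning within it.

## Mendelian inheritance approaches the limit

Theorem 2 identifies two obstacles. A problem may be hard for every learner, or its signal may be too faint to amplify quickly. We now show that these are essentially the only obstacles for two parents.

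The first step uses blending inheritance. In each generation a new mutation slightly perturbs the phenotype, and selection shifts the frequencies of its alleles. The mutated trait then goes unexpressed, and offspring inherit the average of their parents' values. After $\ell$ generations, each individual carries an average over $2^\ell$ selected ancestors. A faint change in the population has become an accurate record in nearly every genome, and development can act on it.

**Proposition 1.** (Appendix D.1) *There is an absolute constant $c$ such that, for every learning problem and $0<\eta\le1/12$,*

$$\tau_2(11\eta)\le c\,\tau_*(\eta)\log\frac{n(1+\gamma(\eta))}{\eta}. \tag*{[8]}$$

Kanade (2011) introduced the idea of gathering the results of many fitness tests through a tree of matings, using a designed recombination operator. Here each environment may last only one generation. We also do not need a designed operator, because meiosis can reproduce any of them.

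A *Mendelian population* is a haploid two-parent system with no mutation and a fixed genotype–phenotype map. Its genome has finitely many independently assorting chromosomes, each carrying two loci with recombination fraction $1/4$. Each founder carries its own allele at every locus, identified by one label drawn from a continuous distribution. Write $\tau_{\rm M}$ for the learning time of such populations.

**Proposition 2.** (Appendix D.2) *For every two-parent system, horizon $T$, and $\delta>0$, there is a Mendelian population whose mean phenotype is within $\delta$ of that system's at every cue, in every generation $t\le T$, and for every sequence of environments.*

The reason is that a long genome records its own pedigree, and the pedigree contains everything that another rule of inheritance could have transmitted. Thatte (2013) studied the related question of identifying pedigrees from sequences.

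Combining Theorem 2 with these propositions, with $\eta=\delta=\varepsilon/12$, gives our main result.

**Theorem 4.** *For every learning problem, every $k\ge2$, and $\eta=\varepsilon/12$,*

$$\max\Big\{\tau_*(\varepsilon),\frac{\log\gamma(\varepsilon)}{\log(6k)}\Big\}\ \le\ \tau_k(\varepsilon)\ \le\ \tau_{\rm M}(\varepsilon)\ \le\ c\,\tau_*(\eta)\log\frac{n(1+\gamma(\eta))}{\eta}. \tag*{[9]}$$

*In particular, if any $k$-parent system reaches accuracy $\eta$ in $T$ generations, a Mendelian population reaches accuracy $12\eta$ in $O\big(T^2\log k+T\log(n/\eta)\big)$ generations.*

The last statement follows by inserting $\tau_*(\eta)\le T$ and $\gamma(\eta)\le(6k)^T$ into the upper bound.

## Comparing genetic systems to other learners

Two unconstrained problems show how far apart these learning times can be. In both, a benchmark responds positively to a small set of cues and negatively to the rest. One can think of an immune system that should attack only the antigens of the prevailing pathogen.

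In the *line problem*, the cues are the points of $d$ planes over a field of prime order $q\ge d$. A benchmark is positive on one nonvertical line in each plane. Feldman and Xiao (2015) used the case $d=1$ to separate online learning from pure private learning.

In the *code problem*, there are $m$ classes of antigen, each with $\lceil e^m\rceil$ variants. A benchmark is positive on one variant from each class, and any three of these variants identify it. Appendix E.3 constructs the benchmarks.

**Theorem 5.** (Appendix E) *Fix $k\ge2$ and $0<\varepsilon\le1/4$. As $q$ and $m$ grow, the learning times are those in Table 1.*

**Table 1. Generations needed to reach regret $\varepsilon$ per generation.**

| Learner | Line problem | Code problem |
|---|---|---|
| Unrestricted | $O(d)$ | $O(1)$ |
| Best $k$-parent system | $\Theta(d\log q)$ | $\Theta(\log m)$ |
| Best Mendelian population | $\Theta(d\log q)$ | $\Theta(\log m)$ |
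| Best one-parent system | $\Theta(d\log q)$ | $\Theta(m)$ |

On the line problem, every genetic system needs time of order $\log|\mathcal H|$, the full Kimura price of identifying a benchmark. Here $\log\gamma=\Theta(\log q)$. The upper bound in Equation 9 is therefore attained for every $d\le q$, and the lower bound is attained for $d=1$.

On the code problem, a second parent gives an exponential gain. Any fixed number of further parents gives at most a constant factor.

## Discussion

McGee et al. (2022) compared learning processes by their worst-case regret. By that standard, selection can be slower than another learner by an unbounded factor, even with the best blind inheritance and an infinite population. The cause is not a shortage of feedback, since a population containing every phenotype tests all of them in every generation. The difficulty is that evidence carried by rare types has a small effect, which can grow by only a constant factor per generation.

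Our results also separate the roles of mutation and recombination. Asexual mutation cannot lower the optimal worst-case loss of growth. Recombination can shorten the learning time exponentially, and meiosis is, to any accuracy, as good as any other rule with two parents. For unconstrained phenotypes, neither process enlarges the set of learnable families.

The two sides of Theorem 4 have different biological meanings. The lower bound constrains every system in the model. The upper bound is an existence result. It uses an infinite population, a possibly enormous genome, and a genotype–phenotype map that performs substantial computation. We do not claim that such maps evolve. The construction shows that a substantially stronger speed limit must rest on constraints on development, variation, or population size, because blind inheritance and Mendel's laws do not imply one.

We have not determined whether the dependence on $n$ in Equation 9 is necessary. Nor have we characterized sexual learning times when selective pressures cannot be reversed, or when genome and population size are limited.

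# Appendices

Appendix A collects the standard tools, and Appendices B–E prove the results. Logarithms are natural, and TV denotes total variation distance.

## Appendix A: Standard Inequalities

For a bounded function $u$ and distributions $P$ and $Q$, the Gibbs inequality states that

$$\log\mathbb E_Pe^u\ge\mathbb E_Qu-D(Q\|P), \tag*{[A1]}$$

with equality when $Q\propto Pe^u$.

For a random variable $u\in[-1,1]$, Hoeffding's lemma gives $\log\mathbb Ee^{\lambda u}\le\lambda\mathbb Eu+\lambda^2/2$. Hoeffding's inequality states that the average of $r$ independent variables, each confined to an interval of length $w$, exceeds its mean by $\delta$ or more with probability at most $e^{-2r\delta^2/w^2}$.

The next lemma is the usual multiplicative weights bound (Cesa-Bianchi and Lugosi 2006).

**Lemma A1.** *Let $u_1,\dots,u_T$ take values in $[-1,1]$, let $s>0$, and let $P_t\propto P\exp(\sum_{i<t}u_i/s)$. Then for every $Q$,*

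$$\sum_{t=1}^T(\mathbb E_Qu_t-\mathbb E_{P_t}u_t)\le sD(Q\|P)+\frac{T}{2s}.$$

*Proof.*

$$\begin{aligned}
\frac1s\sum_t\mathbb E_Qu_t-D(Q\|P)&\le\log\mathbb E_Pe^{\sum_tu_t/s}&&\text{Equation A1}\\
&=\sum_t\log\mathbb E_{P_t}e^{u_t/s}&&\text{telescoping}\\
&\le\frac1s\sum_t\mathbb E_{P_t}u_t+\frac{T}{2s^2}&&\text{Hoeffding's lemma.}\quad\square
\end{aligned}$$

With $P$ uniform on $N$ alternatives, the best $s$ gives regret at most $\sqrt{2T\log N}$. In particular, $\tau_*(\eta)\le3n/\eta^2$.

## Appendix B: Systems with One Parent

We first find the worst environment for given standing variation. For a distribution $P$ on $\Phi$, put

$$f_{P,h}(\beta)=T\langle h,\beta\rangle-\log\mathbb E_Pe^{T\langle\phi,\beta\rangle}.$$

**Lemma B1.** $\displaystyle\max_{\|\beta\|_1\le1}f_{P,h}(\beta)=\min_Q\big[D(Q\|P)+T\|h-\bar Q\|_\infty\big].$

*Proof.* For every $Q$ and every admissible $\beta$, Equation A1 gives

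$$f_{P,h}(\beta)\le D(Q\|P)+T\langle h-\bar Q,\beta\rangle\le D(Q\|P)+T\|h-\bar Q\|_\infty.$$

Let $\beta^*$ maximize $f_{P,h}$, and take $Q\propto Pe^{T\langle\phi,\beta^*\rangle}$. The first inequality is then an equality. The gradient of $f_{P,h}$ at $\beta^*$ is $T(h-\bar Q)$. By first-order optimality, $\beta^*$ maximizes $\langle h-\bar Q,\beta\rangle$ over the unit $\ell_1$ ball. So the second inequality is also an equality. $\square$

**Proof of Theorem 1.** Selection on standing variation $P$ has

$$\prod_{t=1}^T\bar W_t=\mathbb E_P\exp\Big\langle\phi,\sum_t\beta^t\Big\rangle.$$

Hence $\rho^T=\max_hf_{P,h}(\frac1T\sum_t\beta^t)$. By Lemma B1, optimizing over $P$ gives the right side of Equation 4.

Now take any one-parent system. Let $g_1,\dots,g_T$ be the Markov chain with initial law $p^1$ and kernels $K_t$. Let $P$ be the law of $\frac1T\sum_t\phi_t(g_t)$, which lies in $\Phi$ by convexity. This law does not depend on the environment. Unnormalized abundances evolve linearly, so summing over lineages in a constant environment $\beta$ gives

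$$\prod_{t=1}^T\bar W_t=\mathbb E\exp\sum_t\langle\phi_t(g_t),\beta\rangle=\mathbb E_Pe^{T\langle\phi,\beta\rangle}. \tag*{[B1]}$$

The worst-case value of $\rho^T$ is therefore at least $\max_h\max_\beta f_{P,h}(\beta)$. This proves Equation 4.

Suppose the system guarantees $R^T\le\varepsilon T$, and hence $\rho^T\le\varepsilon T$. For each $h$, Lemma B1 supplies a $Q$ with $D(Q\|P)+T\|h-\bar Q\|_\infty\le\varepsilon T$. Both terms are nonnegative, so $C(\varepsilon)\le\varepsilon T$. This is the lower bound in Equation 5.

For the upper bound, let $T=\lfloor12C(\varepsilon/2)/\varepsilon^2\rfloor+1$. There is then a $P$ such that each $h$ has a $Q_h$ with

$$D(Q_h\|P)\le\varepsilon^2T/12,\qquad\|h-\bar Q_h\|_\infty\le\varepsilon/2.$$

Let a genotype consist of $s=\lceil2/\varepsilon\rceil\le3/\varepsilon$ independent draws from $P$, and let its phenotype be their average. Fitness is a product over the components, so they remain independent. Each follows the law $P_t$ of Lemma A1 with $u_t=\langle\phi,\beta^t\rangle$. Therefore

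$$R^T\le\frac{\varepsilon T}{2}+\frac{s\varepsilon^2T}{12}+\frac{T}{2s}\le\varepsilon T.\qquad\square$$

## Appendix C: Systems with Any Number of Parents

### C.1 Departure from the neutral trajectory

**Lemma C1.** *For every $k$-parent system and horizon $T$, there is a distribution $P$ on $\Phi$ such that, in every constant environment $\beta$,*

$$\frac1T\sum_{t=1}^T\mathbb E_{p^t}|\langle\phi_t,\beta\rangle|\le\tfrac12(6k)^T\,\mathbb E_P|\langle\phi,\beta\rangle|. \tag*{[C1]}$$

*Proof.* Let $p_0^t$ be the trajectory when every gradient is zero. Let $P$ be the average over $t\le T$ of its phenotype distributions. Put

$$u_t=\langle\phi_t,\beta\rangle,\qquad\alpha_t=\mathbb E_{p_0^t}|u_t|,\qquad\Delta_t=\mathrm{TV}(p^t,p_0^t),\qquad b_t=\alpha_t+\Delta_t.$$

Then $\sum_t\alpha_t=T\,\mathbb E_P|\langle\phi,\beta\rangle|$. Since $|u_t|\le1$, we also have $\mathbb E_{p^t}|u_t|\le b_t$.

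Reweighting by fitness moves $p^t$ in total variation by

$$\frac{\mathbb E_{p^t}|e^{u_t}-\bar W_t|}{2\bar W_t}\le\frac{\mathbb E_{p^t}|e^{u_t}-1|}{\bar W_t}\le e(e-1)\,\mathbb E_{p^t}|u_t|\le5b_t.$$

Drawing $k$ independent parents multiplies a total variation distance by at most $k$. Applying a common kernel cannot increase it. Thus

$$\Delta_{t+1}\le k(\Delta_t+5b_t)\le6kb_t. \tag*{[C2]}$$

So $b_1=\alpha_1$ and $b_{t+1}\le6kb_t+\alpha_{t+1}$, which gives $b_t\le(6k)^{t-1}\sum_{i\le T}\alpha_i$. Summing over $t$ proves the claim, because $\sum_{t\le T}(6k)^{t-1}\le(6k)^T/5$. $\square$

**Proof of Theorem 2.** Let $A=(6k)^T$. We have $\log\bar W_t\le\bar W_t-1\le2\,\mathbb E_{p^t}|u_t|$. The hypothesis and Lemma C1 therefore give

$$\langle h,\beta\rangle\le\varepsilon+A\,\mathbb E_P|\langle\phi,\beta\rangle|\qquad\text{for all }h\in\mathcal H,\ \|\beta\|_1\le1. \tag*{[C3]}$$

Consider the set $Z=\{\mathbb E_P[a(\phi)\phi]:|a|\le A\}$. It is convex, and it is compact as a continuous linear image of a weak-* compact ball in $L^\infty(P)$. Choosing $a=A\,\mathrm{sign}\langle\phi,\beta\rangle$ shows that

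$$\max_{z\in Z}\langle z,\beta\rangle=A\,\mathbb E_P|\langle\phi,\beta\rangle|.$$

Suppose the cube $\{z:\|z-h\|_\infty\le\varepsilon\}$ missed $Z$. A strictly separating functional, scaled so that $\|\beta\|_1=1$, would then violate Equation C3. So every $h$ is within $\varepsilon$ of $Z$, and $\gamma(\varepsilon)\le A$. Equation 7 follows from $\rho^T\le R^T$ and $\tau_*\le\tau_k$. $\square$

### C.2 The learnable families

The next lemma adapts the sampling method for estimating inner products by one-way communication (Kremer et al. 1999).

**Lemma C2.** *For an unconstrained problem, $C(2\varepsilon)\le\gamma(\varepsilon)^2/\varepsilon^2+1$.*

*Proof.* Let $r=\lfloor\gamma(\varepsilon)^2/\varepsilon^2\rfloor+1$ and $A=\varepsilon\sqrt r>\gamma(\varepsilon)$. Take $P$ and $a_h$ as in Equation 6. Draw $\phi_1,\dots,\phi_r$ from $P$, together with fair signs $\sigma_1,\dots,\sigma_r$, all independently. Form

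$$Y=\frac Ar\sum_{i=1}^r\sigma_i\phi_i.$$

Let $P'$ be the law of $Y$ after each coordinate is clipped to $[-1,1]$.

Define $Q_h$ in the same way, but bias each sign so that $\mathbb E[\sigma_i\mid\phi_i]=a_h(\phi_i)/A$. Each sign contributes at most $\log2$ to the divergence. By data processing, $D(Q_h\|P')\le r\log2$.

Under the biased law, $Y(x)$ has mean within $\varepsilon$ of $h(x)$ and variance at most $A^2/r=\varepsilon^2$. Clipping cannot move it farther from $h(x)$. Hence $|\bar Q_h(x)-h(x)|\le\mathbb E|Y(x)-h(x)|\le2\varepsilon$. $\square$

**Proof of Theorem 3.** Condition 2 immediately implies condition 1. Theorem 2 shows that condition 1 implies condition 3. Lemma C2 and Theorem 1 show that condition 3 implies condition 2.

Given Equation 6, the vectors $u_h=a_h$ and $v_x=(\phi\mapsto\phi(x))$ in $L^2(P)$ satisfy condition 4.

For the converse we use the dual form of Grothendieck's inequality (see Linial and Shraibman 2009). It states that any matrix of inner products between vectors of norm at most one equals $2\,\mathbb E[\sigma(h)\phi(x)]$ for some jointly distributed sign vectors $\sigma$ and $\phi$. Apply it to $u_h/B$ and $v_x$. Let $P$ be the law of $\phi$, and set $a_h(\phi)=2B\,\mathbb E[\sigma(h)\mid\phi]$. This gives $\gamma(\varepsilon)\le2B$. $\square$

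### C.3 Finite populations

In a Wright–Fisher population, the founders are $N$ independent draws from the initial law. Each later generation consists of $N$ independent draws from the offspring law determined by the current empirical distribution. We consider expected regret against a fixed sequence of environments.

For one parent, let $\hat p^t$ be the empirical distribution. Every bounded function $v$ satisfies

$$\mathbb E\big[\bar W_t\,\hat p^{t+1}(v)\mid\text{generations }1,\dots,t\big]=\hat p^t(W_tK_tv).$$

By iteration, $\mathbb E\prod_t\bar W_t$ equals the right side of Equation B1, a standard identity for particle systems (Del Moral 2004). Jensen's inequality then gives the lower bounds of Theorem 1.

For $k$ parents, start the selected and neutral populations from the same founders. Draw their offspring in $N$ independent, maximally coupled pairs. The expected distance between the new empirical distributions is at most the distance between the offspring laws. So Equation C2 holds in expectation, and Lemma C1 follows with $P$ also averaged over neutral runs. Finally, the expected mean phenotype depends only on past gradients, so it defines an unrestricted learner. Both bounds in Theorem 2 follow.

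## Appendix D: Systems with Two Parents

### D.1 Learning through blending inheritance

We prove Proposition 1. We first reduce the environment to a short list of fitness measurements. We then show that genomes can record these measurements accurately enough to follow an optimal learner. Put $A=1+\gamma(\eta)$ and $T_*=\tau_*(\eta)$.

**Test phenotypes.** Take $P$ and $a_h$ satisfying Equation 6 with accuracy $\eta$ and bound $A$. Draw $r=\lceil2A^2n/\eta^2\rceil$ phenotypes $\chi_1,\dots,\chi_r$ independently from $P$, and set

$$h'=\frac1r\sum_{i=1}^ra_h(\chi_i)\chi_i.$$

By Hoeffding's inequality, each $h'(x)$ differs from its mean by more than $\eta$ with probability at most $2e^{-n}$. The sum of these probabilities over $h$ and $x$ is at most $1/2$. We can therefore fix a sample for which

$$\|h-h'\|_\infty\le2\eta\qquad\text{for all }h\in\mathcal H. \tag*{[D1]}$$

Set $\chi_0=0$, and write $H'\beta=(\langle h',\beta\rangle)_{h\in\mathcal H}$.

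**A learner that tolerates measurement error.** For a score vector $S\in\mathbb R^{\mathcal H}$, define

$$V_{T_*}(S)=\max_hS_h,\qquad V_{i-1}(S)=\min_{\psi\in\Phi}\max_{\|\beta\|_1\le1}\big[V_i(S+H'\beta)-\langle\psi,\beta\rangle\big].$$

Let $\psi_i(S)$ be a minimizer. By induction, each $V_i$ is 1-Lipschitz in the sup norm.

By choosing maximizers, the environment can force any learner to incur regret at least $V_0(0)$ against the vectors $h'$. The learner that defines $T_*$ has regret at most $\eta T_*$ against $\mathcal H$. Equation D1 therefore gives $V_0(0)\le3\eta T_*$.

If an estimate $\hat S$ satisfies $\|\hat S-S\|_\infty\le\kappa$, the Lipschitz property gives

$$\langle\psi_i(\hat S),\beta\rangle\ge V_i(S+H'\beta)-V_{i-1}(S)-2\kappa. \tag*{[D2]}$$

**The genetic system.** Let $\delta=\eta^2/(4AT_*)$. Choose the least integer $\ell\ge1$ such that

$$15^{\ell T_*}b\le\eta,\qquad\text{where }b=2(r+1)\exp\Big(-\frac{2^\ell\delta^2}{2(r+1)^2}\Big). \tag*{[D3]}$$

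The quantities $r$, $T_*$, and $1/\delta$ are bounded by fixed polynomials in $nA/\eta$. Hence $\ell=O(\log(nA/\eta))$.

The system runs for $T=\ell T_*$ generations. We treat each residue class modulo $\ell$ as a separate game, a device for delayed feedback due to Weinberger and Ordentlich (2002).

A genotype in generation $t$ is a list of *records* $z_1,\dots,z_t$, each a probability vector on $\{0,\dots,r\}$. The new record $z_t$ is the unit vector at an independent uniform index $\xi$. Each older record is the average of the two parental records. We call $z_u$ *mature* from generation $u+\ell$ onward.

From a record $z$, development estimates $\langle\chi_i,\beta\rangle$ by $\eta^{-1}\log(z(i)/z(0))$, using zero if either entry vanishes. The formula for $h'$ turns these into an estimate of $H'\beta$. Summing the estimates from $z_{t-\ell},z_{t-2\ell},\dots$ gives an estimate $\hat S$ of

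$$S^t=H'\beta^{t-\ell}+H'\beta^{t-2\ell}+\cdots,$$

where only positive time indices are included. If $t$ is the $i$th generation in its residue class, the phenotype is

$$(1-\eta)\psi_i(\hat S)+\eta\chi_\xi\in\Phi. \tag*{[D4]}$$

**Accuracy of the records.** Fitness in generation $u$ is a function of the mature records multiplied by $\exp(\eta\langle\chi_\xi,\beta^u\rangle)$. After selection, $\xi$ is therefore still independent of the rest of the genotype. Its law is

$$\pi_u(i)\propto e^{\eta\langle\chi_i,\beta^u\rangle},\qquad\text{so that}\quad\pi_u(i)\ge\frac1{2(r+1)}.$$

Until it matures, $z_u$ has no further effect on fitness. Independent mating and record-by-record averaging preserve its independence from all the other records. In a newborn of generation $u+\ell$, it is thus the empirical distribution of $2^\ell$ independent draws from $\pi_u$.

Call the record *accurate* if $|z_u(i)-\pi_u(i)|\le\delta\pi_u(i)$ for all $i$. By Hoeffding's inequality, it is inaccurate on maturing with probability at most $b$.

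Let $B_t$ be the fraction of newborns in generation $t$ with any inaccurate mature record. An average of accurate records is accurate, and selection multiplies a frequency by at most $e^2$. Hence $B_1=0$ and $B_{t+1}\le2e^2B_t+b$. Equation D3 now gives $B_t\le15^tb\le\eta$ for all $t\le T$.

Since $\langle\chi_i,\beta^u\rangle=\eta^{-1}\log(\pi_u(i)/\pi_u(0))$, an accurate record estimates this quantity with error at most

$$\frac1\eta\log\frac{1+\delta}{1-\delta}\le\frac{4\delta}{\eta}.$$

It therefore estimates each coordinate of $H'\beta^u$ within $4A\delta/\eta=\eta/T_*$. An individual whose mature records are all accurate has $\|\hat S-S^t\|_\infty\le\eta$.

**Regret.** If $t$ is the $i$th generation in its class, put $v_t=V_i(S^t+H'\beta^t)-V_{i-1}(S^t)$. Equation D2 with $\kappa=0$ shows that $v_t\le1$.

Individuals with accurate records have $\langle\psi_i(\hat S),\beta^t\rangle\ge v_t-2\eta$. The others form a fraction at most $\eta$, and have $\langle\psi_i(\hat S),\beta^t\rangle\ge-1\ge v_t-2$. The perturbation in Equation D4 costs at most a further $2\eta$. So

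$$\langle\bar\phi^t,\beta^t\rangle\ge v_t-6\eta.$$

Within a residue class the terms $v_t$ telescope. For every benchmark $h$,

$$\sum_tv_t\ge\sum_t\langle h',\beta^t\rangle-V_0(0)\ge\sum_t\langle h,\beta^t\rangle-5\eta T_*.$$

Each class thus contributes at most $11\eta T_*$ to the regret, and $R^T\le11\eta T$. $\square$

### D.2 Meiosis simulates every two-parent system

We prove Proposition 2. We first simulate the given system in an ideal population whose members know their pedigrees. We then replace that knowledge by information in the genome.

**Simulation from a pedigree.** The parents are independent and identically distributed, so we may symmetrize each $K_t$ without changing the trajectory. On standard Borel spaces, kernels can be realized by measurable functions of a uniform variable $U$ on $[0,1)$. Thus $p^1$ is the law of some $f_1(U)$, and $K_t(\cdot\mid g,g')$ is the law of some $f_{t+1}(g,g',U)$ that is symmetric in $g$ and $g'$.

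Give each founder a label $(U_1,\dots,U_T)$ of independent uniform variables. The pedigree of an individual in generation $t$ is a binary tree with $2^{t-1}$ labeled leaves. Assign it a *virtual genotype* recursively. A founder receives $f_1(U_1)$. A later individual receives $f_t(g,g',U)$, where $g,g'$ are its parents' virtual genotypes and $U$ is the sum, modulo one, of the coordinates $U_t$ of its leaves. This assignment does not depend on the order of any pair of parents.

In the ideal population, genomes undergo ordinary meiosis, but the phenotype is $\phi_t$ of the virtual genotype. Selection before generation $t$ depends only on label coordinates $1,\dots,t-1$. By induction, the remaining coordinates in a newborn's pedigree are independent uniform variables, independent of those earlier coordinates. In particular, its leaf labels are almost surely distinct, and $U$ is uniform and independent of $g,g'$. The virtual genotypes therefore have exactly the laws $p^t$.

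**Reading the pedigree.** Ideal fitness depends only on the pedigree. Conditional on that pedigree, the $M$ chromosomes of an individual are therefore independent and follow the neutral law of meiosis.

Consider a pedigree of height $H$. Take distinct founders $a$ and $b$ whose lines of descent first meet $i$ generations before the focal individual. For a chromosome to carry $a$ at its first locus and $b$ at its second, the two loci must trace back together for $i$ steps, separate in the correct orientation, and then follow two specified paths. This has probability

$$\Big(\frac38\Big)^i\cdot\frac18\cdot4^{-(H-i-1)}=\frac12\,4^{-H}\Big(\frac32\Big)^i. \tag*{[D5]}$$

The probability is positive and strictly increasing in $i$. The law of one chromosome thus determines the founder labels and all their meeting times. These determine the pedigree, up to the order of parents.

Decode a genome as follows. If it contains exactly $2^H$ labels for some $H<T$, choose the pedigree on those labels whose chromosome law is nearest to the empirical law. Express the ideal phenotype of that pedigree in generation $H+1$. If there is a tie, or no such $H$, express $0$. This is one fixed genotype–phenotype map.

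Up to renaming labels, only finitely many pedigrees are involved. By the law of large numbers, decoding fails in the ideal population with probability at most some $\delta_M$ that tends to zero as $M\to\infty$. This bound holds conditional on each pedigree, and hence for every sequence of environments.

**Comparing the populations.** The actual population uses the decoded phenotype. Let $\Delta_t$ be the total variation distance between the actual and ideal joint laws of pedigree and genome. Then $\Delta_1=0$.

Fitness lies in $[e^{-1},e]$, and the two fitness functions differ on a set of ideal probability at most $\delta_M$. The fitness-weighted measures thus differ by at most $e(2\Delta_t+\delta_M)$ in $L^1$. After normalization their total variation distance is at most $e^2(2\Delta_t+\delta_M)$. Drawing two parents gives

$$\Delta_{t+1}\le30(\Delta_t+\delta_M).$$

The mean phenotypes differ by at most $2(\Delta_t+\delta_M)$ at each cue. For large $M$, this is less than $\delta$ for all $t\le T$. $\square$

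## Appendix E: The Two Example Problems

Here we prove Theorem 5. In both problems the cues lie in grids with $q$ rows, and the positive cues of a benchmark in a grid form the graph of a function $f$. Let $\beta_f$ be half the uniform distribution on that graph minus half the uniform distribution on its grid. Then $\|\beta_f\|_1\le1$, and any benchmark that uses $f$ has

$$\langle h,\beta_f\rangle=1-1/q. \tag*{[E1]}$$

Constants below may depend on $k$ and $\varepsilon$.

### E.1 An unrestricted learner

We use the conversion from mistake bounds to regret of Ben-David et al. (2009). For a set $S$ of cues, let $\psi_S(x)=1$ if every benchmark that is positive on $S$ is also positive at $x$. Otherwise let $\psi_S(x)=-1$.

Fix $h$ and any sequence of cues. Start with $S$ empty, and add the current cue whenever $\psi_S$ disagrees with $h$ on it. Only new positive cues of $h$ are added. Their number is at most $\mu$, where $\mu=2d$ for the line problem and $\mu=3$ for the code problem.

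After generation $t$, the learner independently samples a condition $(x_t,y_t)$ from a distribution with gradient $\beta^t$. It keeps one expert for each $E\subseteq\{1,\dots,T\}$ with $|E|\le\mu$. At time $t$, that expert plays $\psi_S$ with $S=\{x_u:u\in E,\ u<t\}$. For $T\ge\mu$ there are at most $(eT/\mu)^\mu$ experts. For every $h$, one of them agrees with $h(x_t)$ in all but $\mu$ generations.

By Lemma A1, multiplicative weights over these experts has regret at most

$$2\mu+\sqrt{2T\mu\log(eT/\mu)}$$

on the sampled conditions. Its move at time $t$ is independent of $(x_t,y_t)$. Averaging its moves over the samples therefore gives a deterministic learner with the same bound on $R^T$. Hence $\tau_*=O(\mu)$ at every fixed accuracy.

### E.2 The line problem

The values of a uniformly random affine function $f$ at distinct arguments are uniform and pairwise independent. For any phenotype $\phi$, the variable $\langle\phi,\beta_f\rangle$ thus has mean zero and variance at most $1/(4q)$. Consequently, for every $P$ and every plane, some line satisfies

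$$\mathbb E_P|\langle\phi,\beta_f\rangle|\le\frac1{2\sqrt q}. \tag*{[E2]}$$

Let $\ell=\lfloor\log\sqrt q/\log(6k)\rfloor$, and suppose $T\le d\ell$. Divide the generations into at most $d$ consecutive blocks of length at most $\ell$, and assign a different plane to each block.

At the start of a block, apply Lemma C1 to the system started from its current distribution. Choose a line in that block's plane satisfying Equation E2, and hold the environment at $\beta_f$. The population's mean log fitness averages at most $1/4$ over the block.

One benchmark uses all the chosen lines and earns $1-1/q$ in every generation. For large $q$, it follows that $R^T>T/2$. Thus $\tau_k=\Omega(d\log q)$, and the same lower bound holds for $\tau_1$ and $\tau_{\rm M}$.

Since $\log|\mathcal H|=2d\log q$, Theorem 1 gives $\tau_1=O(d\log q)$. Taking $P$ uniform on the indicator functions of single cues gives $\gamma\le|X|=dq^2\le q^3$ at every accuracy. Theorem 4 and Appendix E.1 then give $\tau_k\le\tau_{\rm M}=O(d\log q)$.

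Finally, pair Equation 6 with a gradient satisfying Equation E2. This gives $\gamma(\varepsilon)\ge2\sqrt q\,(1-1/q-\varepsilon)$, so $\log\gamma(\varepsilon)=\Theta(\log q)$.

### E.3 The code problem

**Construction.** Let $q=\lceil e^m\rceil$ and $X=\{1,\dots,m\}\times\{1,\dots,q\}$. Draw $N=\lceil qe^{m/8}\rceil$ functions $f:\{1,\dots,m\}\to\{1,\dots,q\}$ independently and uniformly. Let $h_f$ equal $1$ on the graph of $f$ and $-1$ elsewhere. With probability tending to one, both of the following hold.

1. No two of the functions agree at three arguments.
2. For each $\phi\in\{-1,1\}^X$, fewer than $mq$ of the functions have $\langle\phi,\beta_f\rangle\ge1/4$.

The first property fails with probability at most $N^2m^3/q^3\to0$. For the second, Hoeffding's inequality gives $\Pr(\langle\phi,\beta_f\rangle\ge1/4)\le e^{-m/8}$ for each fixed $\phi$. Its failure probability is therefore at most

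$$2^{mq}\binom N{mq}\big(e^{-m/8}\big)^{mq}\le\Big(\frac{4e}{m}\Big)^{mq}\to0.$$

Fix a collection with both properties. The first ensures that any three positive cues identify the benchmark.

**One parent.** Put $\lambda=m/8$. For large $m$, the second property gives

$$\frac1N\sum_fe^{\lambda\langle\phi,\beta_f\rangle}\le e^{m/32}+\frac{mq}{N}e^{m/8}\le2e^{m/32}$$

for every sign function $\phi$. The left side is convex in $\phi$, so the bound holds throughout $[-1,1]^X$.

For any $P$, some $f$ thus has $\mathbb E_Pe^{\lambda\langle\phi,\beta_f\rangle}\le2e^{m/32}$. If $\|h_f-\bar Q\|_\infty\le1/2$, Equations A1 and E1 give

$$D(Q\|P)\ge\frac m8\Big(\frac12-\frac1q\Big)-\frac m{32}-\log2\ge\frac m{32}-1.$$

Hence $C(1/2)\ge m/32-1$. At every accuracy we also have $C\le\log N=O(m)$. Theorem 1 yields $\tau_1=\Theta(m)$.

**Several parents.** Lemma C2 gives $16\gamma(1/4)^2+1\ge m/32-1$. So $\gamma(\varepsilon)=\Omega(\sqrt m)$, and Theorem 2 yields $\tau_k=\Omega(\log m)$.

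For the upper bound, generate a phenotype and a coefficient as follows. With probability $1/2$, take $\phi\equiv-1$ and $a=2$. Otherwise take a uniform random sign function $\phi$ and $a=4\sum_{i=1}^m\phi(i,f(i))$. The law of $\phi$ does not depend on $f$, and $\mathbb E[a\phi]=h_f$. Replacing $a$ by $\mathbb E[a\mid\phi]$ shows that $\gamma\le4m$ at every accuracy.

Since $n=O(m)$ and $\tau_*=O(1)$, Theorem 4 gives $\tau_k\le\tau_{\rm M}=O(\log m)$. This completes Table 1. $\square$
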